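\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Global Dynamics of Continuous-Time Recurrent Neural Networks without Local Bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local bifurcations are the part of a neural circuit's parameter space that can be calculated, and they are widely used as a guide to the rest. This paper determines what their absence implies for continuous-time recurrent neural networks (CTRNNs) with equal time constants and any smooth sigmoid with bounded derivatives. Call a weight matrix bifurcation-free if its equilibria are hyperbolic for every constant input. We prove that a smooth vector field on a compact set, whose equilibria are hyperbolic and interior, can be approximated by bifurcation-free circuits if and only if it has no equilibrium or has a single one, which is a sink. The approximation is in $C^r$, on a locally attracting invariant manifold, after a constant slowing of time. The number of neurons depends on the target and the accuracy. For targets without equilibria, including parameterized families, every eigenvalue of the Jacobian at every state can be given real part below $-1+\eta$, where $-1$ is the value for uncoupled neurons and $\eta>0$ is arbitrary. Thus hyperbolic chaotic attractors and all persistent bifurcations of periodic orbits occur in circuits with no local bifurcation for any input. We also obtain homoclinic bifurcations and Lorenz attractors in circuits with no Hopf or Bogdanov-Takens point for any input.
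\end{abstract}

\section{Introduction}

A continuous-time recurrent neural network (CTRNN) with $n$ neurons and unit time constants is a system
\begin{equation}\label{eq:ctrnn}
\dot u=-u+W\psi(u)+\theta ,
\end{equation}
with state $u\in\R^n$, weight matrix $W$ and net input $\theta\in\R^n$. The substitution $u=y+\theta$ gives the equivalent form $\dot y=-y+W\psi(y+\theta)$. The activation function $\psi$ acts on each component. We assume throughout that $\psi$ is smooth, that $\psi'>0$, and that $\psi$ and each of its derivatives are bounded. The logistic function, $\tanh$ and $\arctan$ all qualify.

CTRNNs can approximate arbitrary smooth dynamics \cite{funahashi}, and Beer has proposed charting their parameter space as a route to a general theory of neural circuits \cite{beer95,beer06,beer21}. For fixed $W$, the Jacobian of (\ref{eq:ctrnn}) depends only on the slopes $\psi'(u_i)$. Local bifurcation manifolds can therefore be calculated in the space of slopes and then mapped to the space of inputs \cite{haschke}. Beer \cite{beer21} carried this out through codimension 2. His principal motivation was that such bifurcations are organizing centers from which global behavior can be found. In his two-neuron example, saddle-cycle curves are traced from generalized Hopf points and homoclinic curves from Bogdanov-Takens points. In larger circuits, zero-Hopf and Hopf-Hopf points indicate where to look for chaos.

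How much can this method miss? The cleanest test is a weight matrix whose local chart is empty. Such a circuit has exactly one equilibrium for each input, and its Jacobian is Hurwitz (all eigenvalues have negative real part) at every state. If $W$ is also symmetric, then every solution converges \cite{hopfield}.

Whether a Hurwitz Jacobian forces convergence in general is the question of Kalman \cite{kalman} and of Markus and Yamabe \cite{markus}. It does in the plane (see, e.g., \cite{gutierrez}). In higher dimensions there are counterexamples with periodic orbits \cite{fitts,barabanov,bernat} and with unbounded orbits \cite{cima}, and chaos has been observed numerically \cite{kuznetsov}. For neural circuits, Sab\u{a}u \cite{sabau} recently disproved a corresponding conjecture of Nozari and Cort\'es \cite{nozari} by finding an attracting cycle in a three-neuron linear-threshold network. These works exhibit particular failures of convergence. To our knowledge, the range of dynamics compatible with a Hurwitz Jacobian has not been determined, either for CTRNNs or for general vector fields.

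In this paper we determine that range, up to smooth approximation and with no limit on the number of neurons. An empty local chart restricts the equilibria of a circuit and places no other restriction on the dynamics that it can approximate. When the target has no equilibria, the chart can even be made to stay empty as the outgoing weights of each neuron are multiplied by any positive factors up to a prescribed bound.

The construction uses the principle of the lock-in amplifier. A feedback signal is placed on a rapidly rotating carrier, passed through resonators, demodulated, and passed through low-pass filters. When the slopes are frozen, as they are in a Jacobian, the circuit cannot convert one frequency into another, and one of the two kinds of filter blocks the loop. A separate oscillator supplying the carrier would add a phase variable to the target dynamics. We avoid this by generating the carrier from the motion of the target itself, which is possible exactly where the target vector field does not vanish.

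Section 2 fixes definitions and Section 3 states the results. Section 4 constructs the feedback loop for general nonlinearities, and Section 5 specializes it to CTRNNs and completes the proofs. Section 6 works through examples, and Section 7 discusses limitations and open questions.

\section{Preliminaries}

Since $\psi'$ is integrable and uniformly continuous, it tends to $0$ at infinity and attains its maximum. By translating $u$ and absorbing constants into $W$ and $\theta$, we may assume that
\[
\psi(0)=0,\qquad \psi'(0)=\max\psi'=1 .
\]
The Jacobians of (\ref{eq:ctrnn}) are then exactly the matrices $WD-I$, where $D$ is diagonal with entries in $(0,1]$. The letter $D$ always denotes such a matrix or a diagonal block of it.

We call $W$ \emph{bifurcation-free} if, for every $\theta\in\R^n$, every equilibrium of (\ref{eq:ctrnn}) is hyperbolic.

\begin{lemma}\label{lem:free}
$W$ is bifurcation-free if and only if $WD-I$ is Hurwitz for every $D$. In that case (\ref{eq:ctrnn}) has exactly one equilibrium for each $\theta$, and it is a sink.
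\end{lemma}

\begin{proof}
Every state $u$ is an equilibrium for the input $\theta=u-W\psi(u)$. The set of matrices $D$ is connected, and $WD-I$ is Hurwitz for small $D$. This gives the equivalence. An equilibrium exists by Brouwer's theorem. If $u$ and $u'$ are equilibria, the mean value theorem gives $(WD-I)(u-u')=0$ for some $D$, so $u=u'$.
\end{proof}

A \emph{target} is a smooth family of vector fields $X(x,\mu)$, with state $x\in\R^d$ and parameter $\mu\in\R^k$, defined near a compact set $K=K_x\times K_\mu$. The case $k=0$ is that of a single vector field.

We say that $W$ \emph{simulates} a family $Y(x,\mu)$ if there are a constant $\delta>0$, an affine map $\mu\mapsto\theta(\mu)$, and a $C^1$ map $\iota$ from a neighborhood of $K$ to $\R^n$, such that for each $\mu$:
\begin{enumerate}
\item $\iota(\cdot,\mu)$ is an embedding that takes solutions of $\dot x=\delta Y(x,\mu)$ to solutions of (\ref{eq:ctrnn}) with input $\theta(\mu)$;
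\item its image is locally attracting, meaning that each solution starting near it approaches a nearby solution on it exponentially, for as long as the latter remains in the image.
\end{enumerate}
A class of weight matrices \emph{approximates} $X$ if, for every $r\ge1$, its members simulate families $Y$ with $\|Y-X\|_{C^r(K)}$ arbitrarily small.

Finally, a closed $C^r$ invariant manifold of a smooth flow is \emph{$r$-normally attracting} if there are constants $C$ and $\nu>r\nu_0\ge0$ with the following properties. The linearized flow on the tangent bundle has norm at most $Ce^{\nu_0|t|}$ for all $t$. The linearized flow on the normal (quotient) bundle has norm at most $Ce^{-\nu t}$ for $t\ge0$. We will use the \emph{persistence theorem} \cite{fenichel,hps}. It states that such a manifold is locally attracting, and that every smooth vector field that is sufficiently $C^r$-close on a compact neighborhood has a $C^r$-close invariant manifold which is again $r$-normally attracting.

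\section{Dynamics Compatible with an Empty Local Chart}

\begin{theorem}\label{thm:none}
Suppose that the target $X(x,\mu)$ has no zeros in $K$, and let $0<\eta<1$. Then $X$ is approximated by weight matrices $W$ such that, for every $D$, all eigenvalues of $WD-I$ have real part less than $-1+\eta$.
\end{theorem}

The constant $-1$ cannot be lowered, since $WD-I\to-I$ as $D\to0$. By Lemma \ref{lem:free}, these matrices are bifurcation-free. They remain so when their columns are multiplied by any factors in $(0,1/\eta]$. They also remain so under all sufficiently small changes of the weights, because the bound is uniform in $D$.

\begin{theorem}\label{thm:main}
Let $X$ be a smooth vector field near a compact set $K\subset\R^d$. Suppose that its zeros in $K$ are hyperbolic and lie in the interior of $K$. Then $X$ is approximated by bifurcation-free weight matrices if and only if it has no zero in $K$ or has exactly one, which is a sink.
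\end{theorem}

A circuit that contains a saddle cannot be bifurcation-free. However, one saddle with one unstable direction forces nothing more than a simple zero eigenvalue.

\begin{theorem}\label{thm:saddle}
Suppose that all zeros of the target $X(x,\mu)$ in $K$ have $x=x_0$, and that $X$ is independent of $\mu$ for $x$ near $x_0$. Suppose that $x_0$ is a hyperbolic equilibrium with a one-dimensional unstable manifold. Then $X$ is approximated by weight matrices $W$ such that, for every $D$, the matrix $WD-I$ has at most one eigenvalue with nonnegative real part, counted with multiplicity. In particular, these circuits have no Hopf, Bogdanov-Takens, generalized Hopf, zero-Hopf or Hopf-Hopf point for any input.
\end{theorem}

The necessity in Theorem \ref{thm:main} is elementary. Interior hyperbolic zeros persist, with their stability types, in any $Y$ that is $C^1$-close to $X$. If $W$ simulates $Y$, then distinct zeros of $Y$ give distinct equilibria of the circuit. Their eigenvalues, multiplied by $\delta$, are eigenvalues of the circuit's Jacobian. Lemma \ref{lem:free} now gives the claim.

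For the remaining assertions, it suffices to treat the following three cases.
\begin{enumerate}
\item[(a)] $X$ has no zeros in $K$. We put $O=\emptyset$.
\item[(b)] $X(x,\mu)=\Lambda x$ on an open set $O$ containing all zeros in $K$, and $\Lambda+\Lambda^T$ is negative definite.
\item[(c)] $X(x,\mu)=\Lambda x$ on such a set $O$, where $\Lambda=\diag(\lambda,\Lambda')$, $\lambda>0$, and $\Lambda'+\Lambda'^T$ is negative definite.
\end{enumerate}
Indeed, if there is an equilibrium $x_0$, adding a small linear function of $x-x_0$ creates no new zeros in $K$. We can choose it so that the eigenvalues satisfy no relation $\lambda_i=\sum_j n_j\lambda_j$ with integers $n_j\ge0$ and $\sum_j n_j\ge2$. By Sternberg's theorem \cite{sternberg}, a smooth local diffeomorphism tangent to the identity then linearizes the field. Cutting off its nonlinear part in a small ball extends it to a diffeomorphism of $\R^d$. An affine change of coordinates, using a quadratic Lyapunov function on the stable subspace, gives (b) or (c). Our definition of approximation is unaffected by a fixed diffeomorphism.

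\section{A Modulated Feedback Loop}

\subsection{Construction}

Write $p=(x,\mu)\in\R^\ell$, where $\ell=d+k$, and let $L_X=X\cdot\partial_x$. Choose a bounded open neighborhood $U$ of $K$ such that $X$ has no zeros in $\overline U\setminus O$. By cutting off $X$ outside a neighborhood of $\overline U$, we may assume that it is defined on $\R^\ell$ and has compact support.

By the flow box theorem, $\overline U\setminus O$ is covered by open sets $U_1,\dots,U_N$ carrying smooth functions $\phi_q$ with
\[
L_X\phi_q=1\quad\text{on }U_q .
\]
Choose smooth functions $\chi_q$ with compact support in $U_q$ such that $\sum_q\chi_q^2=1$ on $\overline U\setminus O$. There is a $t_0>0$ such that every orbit of $X$ starting in $\supp\chi_q$ remains in $U_q$ for time $t_0$. Choose also a smooth function $\rho:\R^\ell\to[0,1]$ that has compact support in $U$ and equals $1$ near $K$. Finally, fix
\[
m=2\ell+9 .
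\]
The construction depends on a small parameter $\delta>0$. Unless stated otherwise, constants denoted by $C$ or implied by $\mathcal O(\cdot)$ may depend on the choices above, on $\psi$ and on $\eta$, but not on $\delta$.

The resonators will be inhibitory rings of three neurons, with weights proportional to
\[
M=-\frac1{\sqrt3}\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}.
\]
This matrix is normal. It has eigenvalue $-\sqrt3$ on the axis spanned by $(1,1,1)$, and it rotates the orthogonal plane through a right angle. We identify that plane isometrically with $\mathbb C$, so that $M$ acts on it as multiplication by $\mathrm i$.

Let $a$ denote an array of vectors $a^{q,i}\in\R^3$, where $1\le q\le N$ and $0\le i\le d$. The matrix $M$ acts on each entry. The entries with a given $q$ form \emph{block $q$}. Define the demodulator $H(a)\in\R^d$ by
\[
H_i(a)=\sum_q a^{q,0}\cdot a^{q,i},\qquad 1\le i\le d .
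\]
The feedback loop has arrays $a_1,\dots,a_m$ and vectors $b_1,\dots,b_m,x\in\R^d$ as its variables:
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot a_j&=-a_j+\delta^{-1}Ma_j+a_{j-1}, & a_0&=G(p),\\
\dot b_j&=-b_j+b_{j-1}, & b_0&=H(a_m),\\
\dot x&=-x+Sx+b_m, & \dot\mu&=0 .
\end{aligned}
\end{equation}
In case (a) we take $S=0$ and put $\kappa=1$. In cases (b) and (c) we take $S=I+\delta\Lambda$ and put $\kappa=0$.

The modulator $G$ is found by working backward from the desired equation $\dot x=\delta X$. Let $P=1+\delta L_X$, and define
\[
b_j^*=P^{m-j}(x-Sx+\delta X),\qquad 0\le j\le m .
\]
These functions vanish on $O$, and
\begin{equation}\label{eq:db}
\partial_xb_j^*=\kappa I+\mathcal O(\delta)\quad\text{on }U .
\end{equation}
Let $A(p)$ be the array whose entries are the real numbers $A^{q,0}=\chi_q$ and $A^{q,i}=\chi_q\,(b_0^*)_i$, regarded as points of $\mathbb C\subset\R^3$. Let $E(p)$ multiply block $q$ by $\exp(\mathrm i\phi_q(p)/\delta^2)$. Put
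\[
A_j=P^{m-j}A,\qquad a_j^*=EA_j,\qquad G=a_0^* .
\]
Block $q$ of $A_j$ is supported in $\supp\chi_q$, so these are smooth functions on $\R^\ell$. Each derivative of $A_j$ is bounded uniformly in $\delta$, and hence
\begin{equation}\label{eq:G}
\|G\|_{C^{\ell+3}}\le C\delta^{-2\ell-6}.
\end{equation}

Along solutions of $\dot x=\delta X$ we have
\[
\dot b_j^*=-b_j^*+b_{j-1}^*,\qquad \dot a_j^*=(\mathrm i/\delta-1)a_j^*+a_{j-1}^* .
\]
Moreover, on $U$,
\begin{equation}\label{eq:H}
H(a_m^*)=H(A)=\Big(\sum_q\chi_q^2\Big)b_0^*=b_0^* .
\end{equation}
Set $\alpha_j=a_j-a_j^*(p)$ and $\beta_j=b_j-b_j^*(p)$ for $1\le j\le m$. Wherever $\rho=1$, system (\ref{eq:loop}) becomes
\begin{equation}\label{eq:dev}
\begin{aligned}
\dot x&=\delta X+\rho\beta_m, & \dot\mu&=0,\\
\dot\alpha_j&=(\delta^{-1}M-I)\alpha_j+\alpha_{j-1}-\rho\,(\partial_xa_j^*)\beta_m, & \alpha_0&=0,\\
\dot\beta_j&=-\beta_j+\beta_{j-1}-\rho\,(\partial_xb_j^*)\beta_m, & \beta_0&=H(a_m^*+\alpha_m)-H(a_m^*).
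\end{aligned}
\end{equation}
We use (\ref{eq:dev}) for all $p$. Its right side is independent of $p$ outside a compact set, so we may let $p$ range over a large torus. Then $\mathcal T=\{\alpha=\beta=0\}$ is a closed invariant manifold on which $\dot x=\delta X$.

\subsection{Normal Attraction}

The coefficients $\partial_xa_j^*$ in (\ref{eq:dev}) are of order $\delta^{-2}$. However, their large part changes only the phase of the carrier, which the demodulator ignores.

\begin{lemma}\label{lem:attract}
For each $r$, the manifold $\mathcal T$ is $r$-normally attracting for all sufficiently small $\delta$.
\end{lemma}

\begin{proof}
The tangential rate $\nu_0$ is $\mathcal O(\delta)$, so it suffices to find a normal rate $\nu>0$ independent of $\delta$.

Let $Q(a,\alpha)$ be the derivative of $H$ at $a$ in the direction $\alpha$. This is a real bilinear map. On arrays with entries in $\mathbb C$, it is unchanged if the same block of both arguments is multiplied by the same unit complex number. It vanishes if one argument is real and the other is imaginary.

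The normal linearization along an orbit $p(t)$ in $\mathcal T$ consists of the $\alpha$ and $\beta$ equations of (\ref{eq:dev}), with $\beta_0=Q(a_m^*,\alpha_m)$. The components of $\alpha$ along the axis $(1,1,1)$ are decoupled from all the other variables and decay faster than $e^{-t}$. We may therefore assume that $\alpha$ has entries in $\mathbb C$.

\emph{Step 1: the in-phase components.} Let $g_j(t)=t^je^{-t}/j!$. Variation of constants gives
\begin{equation}\label{eq:voc}
\alpha_j(t)=\sum_{l=1}^j\Big(g_{j-l}(t)e^{\mathrm it/\delta}\alpha_l(0)-\int_0^tg_{j-l}(t-s)e^{\mathrm i(t-s)/\delta}f_l(s)\,ds\Big),
\end{equation}
where $f_l=\rho(\partial_xa_l^*)\beta_m$. In block $q$,
\[
f_l=\rho\,e^{\mathrm i\phi_q/\delta^2}\Big((\partial_xA_l)\beta_m+\mathrm i\delta^{-2}A_l\,(\partial_x\phi_q)\beta_m\Big),
\]
and this vanishes unless $p(s)\in\supp\chi_q$.

Define a real array $\gamma_j(t)$ as follows. Its block $q$ is the real part of block $q$ of $\exp(-\mathrm i\phi_q(p(t))/\delta^2)\,\alpha_j(t)$ if $p(t)\in\supp\chi_q$, and is zero otherwise. Consider the contribution to $\gamma_j(t)$ of a time $s$ with $p(s)\in\supp\chi_q$.

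If $t-s\le t_0/\delta$, then $\phi_q(p(t))-\phi_q(p(s))=\delta(t-s)$. The three phase factors cancel, so the term of order $\delta^{-2}$ is imaginary and contributes nothing. If $t-s>t_0/\delta$, then $\delta^{-2}\le(t-s)^2/t_0^2$, and this factor is absorbed by the exponential in $g_{j-l}$. Hence
\begin{equation}\label{eq:gamma}
|\gamma(t)|\le C\Big(e^{-t/2}|\alpha(0)|+\int_0^te^{-(t-s)/2}|\beta_m(s)|\,ds\Big).
\end{equation}

\emph{Step 2: the demodulated system.} Put $w_0=0$, and put $w_j=Q(a_m^*,\alpha_j)$ and $w_{m+j}=\beta_j$ for $1\le j\le m$. Note that $\beta_0=w_m$. We have $\dot a_m^*=\mathrm i\delta^{-1}a_m^*+\delta EL_XA$ and $Q(\mathrm ia,\alpha)+Q(a,\mathrm i\alpha)=0$. Therefore, for $1\le j\le m$,
\[
\dot w_j=-w_j+w_{j-1}+\delta Q(L_XA,\gamma_j)-\rho\,Q\big(A,(\partial_xA_j)\beta_m\big).
\]
Now $\partial_xA_j=\partial_xA+\mathcal O(\delta)$, and differentiating (\ref{eq:H}) gives $Q(A,(\partial_xA)\beta_m)=(\partial_xb_0^*)\beta_m$ on $U$. Using (\ref{eq:db}) here and in the $\beta$ equations, we obtain
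\[
\dot w_j=-w_j+w_{j-1}-c(t)\,w_{2m}+\mathcal O(\delta)(|w|+|\gamma|),\qquad 1\le j\le 2m,
\]
where $c(t)=\kappa\rho(p(t))\in[0,1]$ and $\dot c=\mathcal O(\delta)$.

Write the leading part as $J(c)w$. The eigenvalues of $J(c)$ are the numbers $z-1$, where
\[
z^{2m}+c\,(z^{2m-1}+\dots+z+1)=0 .
\]
Multiplying by $z-1$ gives $z^{2m+1}=(1-c)z^{2m}+c$, which forces $|z|\le1$. Since $z=1$ is not a root of the original polynomial, $J(c)$ is Hurwitz for every $c\in[0,1]$.

\emph{Step 3: decay.} Let $Z(c)$ be the positive definite solution of $J^TZ+ZJ=-I$. It depends smoothly on $c\in[0,1]$. Define $R$ by $\dot R=-R/2+|w|$ and $R(0)=|\alpha(0)|$. Then $|\gamma|\le CR$ by (\ref{eq:gamma}), and $\frac{d}{dt}R^2\le-\frac12R^2+2|w|^2$. The function $\mathcal E=w^TZ(c(t))w+\frac14R^2$ therefore satisfies
\[
\dot{\mathcal E}\le-\tfrac12|w|^2-\tfrac18R^2+C\delta(|w|^2+R^2)\le-2\nu\mathcal E
\]
for small $\delta$, with $\nu\in(0,\frac12)$ independent of $\delta$ and of the orbit. Thus $\beta$ decays at rate $\nu$. By (\ref{eq:voc}), so does $\alpha$. The prefactor for $\alpha$ depends on $\delta$, which the definition permits.
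\end{proof}

\section{Specialization to CTRNNs}

\subsection{Hidden Layers of Bounded Gain}

A \emph{layer} is a function $p\mapsto g+B\psi(Vp+\vartheta)$, with constant vectors $g,\vartheta$ and matrices $B,V$. Its \emph{gain} is the sum over $j$ of the norm of column $j$ of $B$ times the norm of row $j$ of $V$. The gain bounds $\|BDV\|$ for every $D$.

We need to approximate $G$ and $H$ without letting the gain grow as the error shrinks. The next lemma is a variant of standard integral representations of neural networks \cite{barron,candes}, and its proof uses Calder\'on's reproducing formula.

\begin{lemma}\label{lem:layer}
Fix a closed ball $\mathcal B\subset\R^\ell$ and an output dimension. There is a constant $C$ such that every smooth $f$ supported in $\mathcal B$ is, for every $r$, a limit in $C^r(\mathcal B)$ of layers with gain at most $C\|f\|_{C^{\ell+3}}$.
\end{lemma}

\begin{proof}
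First let $g\in C_c^\infty(\R)$. The Fourier transform of $\psi'$ is continuous and nonzero near $0$. We can therefore choose a real Schwartz function $\Omega$, with $\widehat\Omega$ compactly supported away from $0$, such that
\[
\int_0^\infty\widehat{\psi'}(s)\,\widehat\Omega(s)\,\frac{ds}s=1 .
\]
The same identity holds at negative frequencies by conjugation. With $\Omega_s(t)=s^{-1}\Omega(t/s)$, Fourier inversion gives
\begin{equation}\label{eq:calderon}
g'(t)=\int_0^\infty\!\!\int_\R F(s,b)\,\psi'\Big(\frac{t-b}s\Big)\,db\,ds,\qquad F(s,b)=\frac{(g'*\Omega_s)(b)}{s^2}.
\end{equation}
For each $j\ge0$, $\Omega$ is the $j$th derivative of a Schwartz function, so $\|g'*\Omega_s\|_{L^1}\le C_js^j\|g^{(j+1)}\|_{L^1}$. It follows that $\iint s^{-j}|F|<\infty$ for every $j\ge0$, and that
\[
\iint|F|\le C\big(\|g'\|_{L^1}+\|g'''\|_{L^1}\big).
\]
Since the derivatives of $\psi$ are bounded, we can approximate (\ref{eq:calderon}) in $C^r$ on any compact interval by finite Riemann sums $\sum_jF_j\psi'((t-b_j)/s_j)$ with $\sum_j|F_j|\le2\iint|F|$. Integrating in $t$ approximates $g$ by a constant plus $\sum_jF_js_j\psi((t-b_j)/s_j)$. This is a layer of gain $\sum_j|F_j|$.

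On $\mathcal B$, a sinusoid with wave vector $\xi$ equals $g(\xi\cdot p)$, where $g$ is a sinusoid of frequency $1$ cut off outside an interval of length $\mathcal O(1+|\xi|)$. It is therefore a limit of layers with gain at most $C(1+|\xi|)^2$. Now expand each component of $f$ in a Fourier series on a cube containing $\mathcal B$. The series converges in every $C^r$, and its coefficients are bounded by $C\|f\|_{C^{\ell+3}}(1+|\xi|)^{-\ell-3}$. Since $\sum_\xi(1+|\xi|)^{-\ell-1}<\infty$, the lemma follows.
\end{proof}

The arrays $a_m^*$ are bounded independently of $\delta$. Fix a ball containing all arrays within distance $1$ of them. Apply Lemma \ref{lem:layer} to $G$, using (\ref{eq:G}), and to a fixed cutoff of $H$. We obtain layers
\[
\widetilde G(x,\mu)=g_1+B_1\psi(V_1x+V_0\mu+\vartheta_1),\qquad
\widetilde H(a)=g_2+B_2\psi(V_2a+\vartheta_2)
\]
that are as $C^r$-close as we wish to $G$ on $\overline U$ and to $H$ on that ball. Whatever the accuracy, they satisfy
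\begin{equation}\label{eq:gains}
\operatorname{gain}\widetilde G\le C\delta^{-2\ell-6},\qquad \operatorname{gain}\widetilde H\le C .
\end{equation}

\subsection{The Circuit}

For $\varepsilon>0$, write $[z]=\psi(\varepsilon z)/\varepsilon$. As $\varepsilon\to0$, $[z]\to z$ in every $C^r$ on compact sets. Consider the system
\begin{equation}\label{eq:circuit}
\begin{aligned}
\dot h_1&=-h_1+V_1\big(S[x]+[b_m]\big)+V_0\mu+\vartheta_1,\\
\dot a_1&=-a_1+\delta^{-1}M[a_1]+B_1\psi(h_1)+g_1,\\
\dot a_j&=-a_j+\delta^{-1}M[a_j]+[a_{j-1}], &&2\le j\le m,\\
\dot h_2&=-h_2+V_2\big(\delta^{-1}M[a_m]+[a_{m-1}]\big)+\vartheta_2,\\
\dot b_1&=-b_1+B_2\psi(h_2)+g_2,\\
\dot b_j&=-b_j+[b_{j-1}], &&2\le j\le m,\\
\dot x&=-x+S[x]+[b_m].
\end{aligned}
\end{equation}
In the variables $u=(h_1,\varepsilon a,h_2,\varepsilon b,\varepsilon x)$, this is a CTRNN (\ref{eq:ctrnn}) whose input is affine in $\mu$. Let $W_0$ be the matrix of coefficients of $\psi(h_1),[a],\psi(h_2),[b],[x]$ in (\ref{eq:circuit}). The weight matrix $W$ is conjugate to $W_0$ by a diagonal matrix. Hence the eigenvalues of $WD$, with multiplicity, are the roots $\zeta$ of $\det(\zeta D^{-1}-W_0)$.

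As in \cite{funahashi}, the hidden neurons $h_1$ and $h_2$ are wired to track affine functions of the other variables.

\begin{lemma}\label{lem:sim}
Fix $r$, and fix $\delta$ as in Lemma \ref{lem:attract}. If the layers are sufficiently accurate and $\varepsilon$ is then sufficiently small, the circuit (\ref{eq:circuit}) simulates a family $Y$ that is as close to $X$ in $C^r(K)$ as we wish.
\end{lemma}

\begin{proof}
Add $\rho(\widetilde G-G)$ to the $\alpha_1$ equation of (\ref{eq:dev}), and add $\rho(\widetilde H-H)(a_m^*+\alpha_m)$ to the $\beta_1$ equation. By the persistence theorem, the new system has an $r$-normally attracting graph over the torus, $C^r$-close to $\mathcal T$. We may take its normal rate to be less than $1$. Fix the layers.

Next consider (\ref{eq:circuit}) with $[z]$ replaced by $z$. The variable
\[
e=(h_1-V_1x-V_0\mu-\vartheta_1,\ h_2-V_2a_m-\vartheta_2)
\]
satisfies $\dot e=-e$. Where $\rho=1$, the equations for $(p,\alpha,\beta)$ are those of the preceding paragraph, plus terms that vanish at $e=0$. Multiply these terms by $\rho$ to extend the system over the torus. The graph already found, placed in $\{e=0\}$, is invariant. Its normal linearization is block triangular and the new block contracts at rate $1$, so the graph is still $r$-normally attracting.

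Finally, restoring $[z]$ adds terms that tend to $0$ in $C^r$ on compact sets as $\varepsilon\to0$. Multiply them by $\rho$ and apply the persistence theorem again. Where $\rho=1$, the resulting system is exactly (\ref{eq:circuit}), and its invariant graph defines $\iota$. On this graph $\dot x=\delta X+\beta_m+o(1)$. Here $\beta_m$ and the last term are arbitrarily small in $C^r$, while $\delta$ is fixed.
\end{proof}

\subsection{The Local Chart}

Lowering the slopes of a resonator's neurons changes its resonant frequency. The following estimate holds uniformly over all such changes.

\begin{lemma}\label{lem:res}
If $T$ is a positive diagonal $3\times3$ matrix, $\Re\zeta>0$ and $v\in\mathbb C^3$, then
\[
|(\zeta T-M)v|\ge\frac{\Re\zeta}{50|\zeta|}\,|v| .
\]
\end{lemma}

\begin{proof}
By rescaling $T$ and $v$, assume that $|\zeta|=|v|=1$. Let $f=(\zeta T-M)v$. We may assume that $|f|\le1/50$. With indices taken modulo $3$,
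\[
(1+\sqrt3\,\zeta T_{ii})v_i+2v_{i-1}=\sqrt3f_i ,
\]
so $|v_{i-1}|\ge|v_i|/2-|f|$. Some component of $v$ has modulus at least $1/\sqrt3$, and therefore all three have modulus at least $1/10$. Since $M+M^T$ is negative semidefinite,
\[
|f|\ge\Re\langle v,f\rangle\ge\Re\zeta\sum_iT_{ii}|v_i|^2\ge\tfrac1{10}\Re\zeta\,|Tv| .
\]
The singular values of $M$ are $1,1,\sqrt3$. Hence $1\le|Mv|\le|f|+|Tv|\le11|f|/\Re\zeta$.
\end{proof}

In case (a), let $\eta$ be as in Theorem \ref{thm:none}. In cases (b) and (c), put $\eta=1/2$.

\begin{lemma}\label{lem:open}
The following holds for all sufficiently small $\delta$, uniformly over $D$, over $\zeta$ with $\Re\zeta\ge\eta$, and over layers satisfying (\ref{eq:gains}). Suppose that a complex vector $v=(\hat h_1,\hat a,\hat h_2,\hat b,\hat x)$ satisfies all rows of $\zeta D^{-1}v=W_0v$ except possibly those of $x$. Then
\[
|\hat b_m|\le C\delta^2|\hat x| ,
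\]
and $v=0$ if $\hat x=0$.
\end{lemma}

\begin{proof}
Put $\hat a_0=B_1\hat h_1$ and $\hat b_0=B_2\hat h_2$, and follow the loop. The rows of $h_1$ give $\hat a_0=\zeta^{-1}B_1DV_1(S\hat x+\hat b_m)$, so
\[
|\hat a_0|\le C\delta^{-2\ell-6}(|\hat x|+|\hat b_m|).
\]
The rows of $a_j$ read $(\zeta\delta D^{-1}-M)\hat a_j=\delta\hat a_{j-1}$. By Lemma \ref{lem:res},
\[
|\hat a_j|\le50\eta^{-1}\delta|\zeta|\,|\hat a_{j-1}| .
\]
Since $|\zeta|\ge\eta$, the rows of $h_2$ give
\[
|\hat b_0|\le C|\delta^{-1}M\hat a_m+\hat a_{m-1}|\le C\delta^{m-1}|\zeta|^m|\hat a_0| .
\]
The rows of $b_j$ give $|\hat b_j|\le|\hat b_{j-1}|/|\zeta|$. The powers of $|\zeta|$ cancel, and we are left with
\[
|\hat b_m|\le C\delta^{m-2\ell-7}(|\hat x|+|\hat b_m|)=C\delta^2(|\hat x|+|\hat b_m|).
\]
This proves the bound for small $\delta$. If $\hat x=0$, then $\hat b_m=0$, and the same rows show in turn that all components of $v$ vanish.
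\end{proof}

\begin{proof}[Completion of the proofs of Theorems \ref{thm:none}--\ref{thm:saddle}]
We show that the required spectral property holds for all sufficiently small $\delta$, independently of $\varepsilon$ and of the accuracy of the layers. We can then fix $\delta$ and apply Lemma \ref{lem:sim}.

\emph{Case (a).} Suppose that $\zeta D^{-1}v=W_0v$ and $\Re\zeta\ge\eta$. The rows of $x$ give $\eta|\hat x|\le|\hat b_m|\le C\delta^2|\hat x|$. Hence $\hat x=0$ and $v=0$. Every eigenvalue of $WD$ thus has real part less than $\eta$. This proves Theorem \ref{thm:none}, and also Theorem \ref{thm:main} when there is no zero.

\emph{Case (b).} Choose $c>0$ such that $\Re\langle z,\Lambda z\rangle\le-2c|z|^2$ for all complex vectors $z$. If $\Re\zeta>1-c\delta\ge1/2$, then $D^{-1}\ge I$ gives
\begin{equation}\label{eq:stable}
\Re\big\langle z,(\zeta D^{-1}-I-\delta\Lambda)z\big\rangle\ge c\delta|z|^2 .
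\end{equation}
If also $\zeta D^{-1}v=W_0v$, the rows of $x$ give $c\delta|\hat x|\le|\hat b_m|\le C\delta^2|\hat x|$, so $v=0$. Thus $WD-I$ is Hurwitz. This completes Theorem \ref{thm:main}.

\emph{Case (c).} Write $\hat x=(\hat x_1,\hat x')$, and choose $c$ so that (\ref{eq:stable}) holds for $\Lambda'$ on the half-plane $\Re\zeta>1-c\delta$. Let $\zeta$ lie in this half-plane, and let $v$ satisfy every row except possibly that of $x_1$. Then $c\delta|\hat x'|\le|\hat b_m|\le C\delta^2|\hat x|$. For small $\delta$, it follows that $|\hat x|\le2|\hat x_1|$ and $|\hat b_m|\le C\delta^2|\hat x_1|$.

In particular, $\hat x_1=0$ implies $v=0$. The submatrix of $\zeta D^{-1}-W_0$ obtained by deleting the row and column of $x_1$ is therefore invertible. The roots of the full determinant in the half-plane are, with multiplicity, those of the Schur complement
\[
\Phi(\zeta)=\zeta/d_1-1-\delta\lambda-\Gamma(\zeta).
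\]
Here $d_1\in(0,1]$ is the slope of neuron $x_1$, and $\Gamma(\zeta)$ is the first component of $\hat b_m$ when $\hat x_1=1$.

The function $\Gamma$ is holomorphic and bounded by $C\delta^2$. Cauchy's estimate gives $|\Gamma'|\le C\delta$ on $\Re\zeta\ge1$, so $\Re\Phi'>0$ there. Integrating $\Phi'$ along segments shows that $\Phi$ has at most one root with $\Re\zeta\ge1$, and such a root is simple. This proves the spectral claim of Theorem \ref{thm:saddle}. Each bifurcation listed there requires at least two eigenvalues on the imaginary axis, so none of them occurs.
\end{proof}

\section{Examples}

Any behavior of a target that survives $C^r$-small perturbations for some $r$ occurs exactly in a circuit that approximates it closely enough. Because the simulating manifold is locally attracting, attractors of the simulated system are attractors of the whole circuit. We now apply this to the global phenomena that \cite{beer21} associates with codimension-2 points.

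\subsection{Saddle-Cycle Bifurcations}

Let $\Sigma=\{g=0\}\subset\R^k$ be any compact regular level set of a smooth function. In polar coordinates on the annulus $1\le R\le3$, consider
\[
\dot R=g(\mu)-(R-2)^2,\qquad\dot\varphi=1,
\]
with $\mu$ in a ball containing $\Sigma$ in its interior. This family has no equilibria. Its return map has a nondegenerate fold, transversally unfolded, along $\Sigma$. By the implicit function theorem, every $C^3$-close family has a fold hypersurface close to $\Sigma$.

Theorem \ref{thm:none} therefore gives a bifurcation-free circuit with a saddle-cycle manifold of nearly this shape in the affine family of inputs $\theta(\mu)$. That circuit has no generalized Hopf point from which the manifold could be traced.

The same argument applies to any persistent bifurcation that takes place in a compact set without equilibria. Examples include period-doubling, Neimark-Sacker bifurcations, cusps of cycles, and quadratic homoclinic tangencies of periodic orbits. Similarly, the target $\dot R=\sin\pi R$, $\dot\varphi=1$ on a wide annulus gives as many coexisting stable cycles as we wish.

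\subsection{Chaotic Attractors}

Let $X_0$ be a vector field without zeros on a closed manifold $\mathcal N\subset\R^d$. Let $\pi$ be the nearest-point projection from a tubular neighborhood, and put
\[
X(x)=X_0(\pi(x))-c\,(x-\pi(x)).
\]
The two terms are orthogonal, so $X$ has no zeros. The distance to $\mathcal N$ decays as $e^{-ct}$, so $\mathcal N$ is $r$-normally attracting for large $c$. By Theorem \ref{thm:none} and the persistence theorem, some bifurcation-free circuit has an attracting copy of $\mathcal N$ whose flow, after rescaling time, is arbitrarily close to that of $X_0$.

Consequently, every structurally stable flow without equilibria on a closed manifold occurs, up to orbit equivalence, on an attracting manifold of a bifurcation-free circuit. One example is the geodesic flow of a closed hyperbolic surface \cite{anosov}, which gives a uniformly hyperbolic chaotic attractor. It coexists with the circuit's unique equilibrium for an open set of weights and inputs. For logistic $\psi$, these circuits are real-analytic vector fields with bounded forward orbits that satisfy the Markus-Yamabe hypothesis.

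\subsection{Homoclinic Bifurcations}

Take a homoclinic loop to a planar hyperbolic saddle, or to a three-dimensional saddle-focus with one unstable eigenvalue. Split the loop at nonzero speed by a one-parameter perturbation supported away from the equilibrium. A thin neighborhood of the loop contains no other equilibrium, and every nearby family has a loop at a nearby parameter value. Theorem \ref{thm:saddle} gives a circuit that undergoes this bifurcation as its input varies, although it has no Bogdanov-Takens or Hopf point for any input.

The geometric Lorenz attractor \cite{guckenheimer} is also persistent. It has a trapping region whose only equilibrium is a saddle with one unstable eigenvalue. It therefore occurs in circuits of the same kind.

\section{Conclusion}

This paper has examined how far the local bifurcation chart of a CTRNN constrains its global dynamics. For unit time constants and circuits of unrestricted size, we have (1) characterized the vector fields with hyperbolic interior equilibria that bifurcation-free circuits approximate, (2) shown that every family without equilibria can be approximated with a spectral margin arbitrarily close to that of uncoupled neurons, and (3) shown that homoclinic loops and Lorenz attractors require neither Hopf nor Bogdanov-Takens points. An organizing center is evidence for global behavior nearby. The absence of one from the chart of a weight matrix excludes no persistent behavior that avoids equilibria.

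Several questions remain open. First, our circuits are large, their weights span many scales, and the basins of their attractors may be small. We have not determined the smallest chaotic bifurcation-free circuit, which must have at least three neurons. Second, the spectral estimates use equal time constants, and we do not know what is possible if the chart must be empty for every choice of time constants. Third, we do not know whether Theorem \ref{thm:none} has an analogue at $\eta=0$, with the chart empty for every positive multiple of $W$. Finally, our results concern the charts of fixed weight matrices and their bounded rescalings. When all the weights vary freely, the global bifurcations constructed here may still connect to distant organizing centers.

\end{document}
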